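# Variance thresholds and a multiscale covariance estimator for rapidly α-mixing point processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the variance of a centred additive statistic of a spatial point process must grow for its covariance matrix to be estimable, with vanishing relative error, from one realisation. The process may be non-stationary and the window may have any shape. We assume that the contributions of the unit cells have bounded moments of all orders and α-mixing coefficients that decay faster than any power.

If the window meets $N$ cells, it suffices that the smallest eigenvalue of the covariance matrix is of larger order than $N^\epsilon$ in dimensions one and two, $N^{1/3}$ in dimension three, $(N/\log N)^{1/2}$ in dimension four, and $N^{1/2+\epsilon}$ in higher dimensions. Here $\epsilon>0$ is an arbitrarily small tuning parameter. Lower bounds valid for all estimators show that the rates in dimensions three and four are exact, and that the exponents $0$ and $1/2$ are optimal. In dimensions up to three, no preassigned quadratic form in the cell contributions reaches the threshold. As an application, we obtain confidence intervals for the intensity in dimension at least two that need no assumption on the variance and cover rapidly mixing hyperuniform processes.

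*Keywords:* α-mixing, confidence region, estimating function, hyperuniformity, random field, spatial point process, subsampling, variance estimation.

## 1 Introduction

Consider a point process $\mathbf X$ on $\mathbb R^d$ seen through a bounded window $W$. Many summary statistics and estimating functions can, after centring, be written as

$$T=\sum_{i\in D}Z_i, \tag{1.1}$$

where $D\subset\mathbb Z^d$ indexes the $N$ unit cells that meet $W$, and $Z_i\in\mathbb R^q$ depends on the points near cell $i$. A normal confidence region based on $T$ needs a central limit theorem and an estimate of $\Sigma=\operatorname{Var}T$. Biscio and Waagepetersen (2018) supply both for non-stationary α-mixing processes, building on Bolthausen (1982), Sherman (1996) and Ekström (2008). Their confidence regions require the smallest eigenvalue $\lambda_{\min}(\Sigma)$ to be of order $N$. Related estimators, such as those of Guan and Loh (2007) and Heinrich and Prokešová (2010), are also designed for variances of volume order.

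This requirement is hard to check, and it does not follow from mixing. The Ginibre process mixes very rapidly, but it is hyperuniform: the number of points in a square of side $n$ has variance of order $n$. Subsampling with blocks of side $k=o(n)$ multiplies the variance of a block count by $n^2/k^2$. It therefore aims at a quantity of order $n^2/k$, which is too large by an unbounded factor.

It is known that the central limit theorem does not need volume order. Under strong moment and mixing conditions, any polynomial growth of the variance suffices; see Janson (1988), Nazarov and Sodin (2012) and Błaszczyszyn et al. (2019). Less is known about estimating such a variance. McElroy and Politis (2013) study Studentized means of stationary time series with negative memory. For stationary point processes, Hawat et al. (2023), Mastrilli et al. (2024) and Björklund (2026) develop inference for the structure factor and its behaviour at low frequencies. We know of no result that says when $\Sigma$ can be estimated if neither stationarity nor the order of the variance is assumed.

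We answer this question for statistics with moments of all orders and faster than polynomial mixing. The answer depends on the dimension. In the plane, any polynomial growth of the variance is enough. In $\mathbb R^3$ the threshold is exactly $N^{1/3}$. Below it, $T$ may be exactly Gaussian with a polynomially growing variance which no procedure estimates consistently.

The difficulty is that a small variance may arise from cancellation between many terms of order one, while the part that does not cancel may be located anywhere in the window. Small blocks destroy the cancellation, and large blocks may leave too few replicates. We show that the covariance is always dominated by a gradient form plus a non-negative density whose total mass is of the order of the variance. Our estimator adapts to this unknown density by clipping local sums at all scales.

Section 2 gives the notation and assumptions, and Section 3 states the thresholds. The estimator is constructed in Section 4 and applied to estimating functions in Section 5. Section 6 discusses limitations. All proofs are in the Appendix.

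## 2 Mixing point processes and additive statistics

We write $|x|$ for the maximum norm on $\mathbb R^d$, and $|A|$ for the cardinality or volume of a set. The Euclidean norm and the operator norm are denoted by $\|\cdot\|$, and the $L^k$ norm of a random variable by $\|\cdot\|_k$. Inequalities between symmetric matrices refer to the associated quadratic forms.

Let $\Lambda_i=i+(-1/2,1/2]^d$, let $D=\{i\in\mathbb Z^d:\Lambda_i\cap W\ne\emptyset\}$, and put $N=|D|$. For two σ-algebras, $\alpha(\mathcal F,\mathcal G)$ is the supremum of $|\mathrm P(A\cap B)-\mathrm P(A)\mathrm P(B)|$ over $A\in\mathcal F$ and $B\in\mathcal G$. Define

$$\alpha_k(r)=\sup\big\{\alpha\big(\sigma(Z_i:i\in I),\sigma(Z_j:j\in I')\big):\ I,I'\subset D,\ |I|\le k,\ \operatorname{dist}(I,I')\ge r\big\}.$$

We fix finite constants $c_1,c_2,\dots$, which the statistician need not know, and use the following assumptions.

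($\mathcal A1$) For all $i\in D$ and $k\in\mathbb N$, $\mathbb EZ_i=0$ and $\mathbb E\|Z_i\|^k\le c_k$.

($\mathcal A2$) For all $k\in\mathbb N$ and $r\ge1$, $\alpha_k(r)\le c_kr^{-k}$.

Let $\alpha^{\mathbf X}_{a,\infty}(r)$ be the mixing coefficient of $\mathbf X$ between a set of volume at most $a$ and an arbitrary set at distance at least $r$ from it. Suppose that $Z_i$ depends only on points within a fixed distance of $\Lambda_i$. Then ($\mathcal A2$) holds for all windows if

$$\alpha^{\mathbf X}_{a,\infty}(r)=O(r^{-b})\quad\text{for all }a,b>0; \tag{2.1}$$

see Biscio and Waagepetersen (2018, Lemma F.2).

In asymptotic statements the process, the statistic and the window may all depend on $n$, with $N\to\infty$ and the same constants $c_k$. We usually suppress $n$. The letter $C$ denotes constants that depend only on $d$, $q$, $(c_k)$ and fixed tuning parameters or exponents. For a function $f$ we write $Z(f)=\sum_{i\in D}f(i)Z_i$. The $k$th cumulant is denoted by $\kappa_k$.

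## 3 Thresholds for covariance estimation

Fix $0<\epsilon<1/2$ and let

$$r_d(N)=\begin{cases}N^\epsilon,&d=1,2,\\ N^{1/3},&d=3,\\ (N/\log N)^{1/2},&d=4,\\ N^{1/2+\epsilon},&d\ge5.\end{cases}$$

**Theorem 3.1.** *There is an estimator $\hat\Sigma$, computed from $(Z_i)_{i\in D}$ and $\epsilon$ alone, with the following property. If ($\mathcal A1$)–($\mathcal A2$) hold and $\lambda_{\min}(\Sigma)/r_d(N)\to\infty$, then*

$$\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}\xrightarrow{\ \mathrm P\ }I_q\qquad\text{and}\qquad T^\top\hat\Sigma^{-1}T\xrightarrow{\ distr.\ }\chi^2(q).$$

The eigenvalues of $\Sigma$ may be of different orders, and no normalised version of $\Sigma$ has to converge. The next theorem is the converse.

**Theorem 3.2.** *Let $q=1$, $W_n=(1/2,n+1/2]^d$ and $N=n^d$. Let $v_n\ge1$ satisfy*

$$v_n=\begin{cases}N^{o(1)},&d=1,2,\\ O(N^{1/3}),&d=3,\\ O\big((N/\log N)^{1/2}\big),&d=4,\\ O(N^{1/2}),&d\ge5.\end{cases}$$

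*There are a function $h$, constants $(c_k)$ and two sequences of point processes such that the statistic $T=\sum_{u\in\mathbf X\cap W_n}h(u)$ satisfies ($\mathcal A1$)–($\mathcal A2$), has variance $v_n$ under the first sequence and has variance $2v_n$ under the second. No estimator $\hat v_n$ based on $\mathbf X\cap W_n$ satisfies $\hat v_n/\operatorname{Var}T\to1$ in probability under both sequences. The processes have a fixed finite range of dependence, and $T$ is Gaussian if $d\ge3$.*

For sums over points, subsampling and kernel estimators with a preassigned block size or bandwidth are quadratic forms in the $Z_i$. In the dimensions of most practical interest, such estimators have a strictly higher threshold.

**Theorem 3.3.** *Let $d\le3$, $q=1$ and $\sigma^2=\operatorname{Var}T$.*

*(a) There are deterministic weights $K_{ij}$ such that $\sigma^{-2}\sum_{i,j}K_{ij}Z_iZ_j\to1$ in probability whenever ($\mathcal A1$)–($\mathcal A2$) hold and $\sigma^2/N^{d/(d+4)}\to\infty$.*

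*(b) Let $D=\{1,\dots,n\}^d$ and $v_n=O(N^{d/(d+4)})$. For suitable $(c_k)$, no sequence of deterministic weights gives this convergence for all fields that satisfy ($\mathcal A1$)–($\mathcal A2$) and $\sigma^2\ge v_n$.*

**Remark 3.4.** Quadratic estimators thus have the thresholds $N^{1/3}$ in the plane and $N^{3/7}$ in $\mathbb R^3$, compared with $N^\epsilon$ and $N^{1/3}$ in Theorem 3.1.

**Remark 3.5.** In the situation of Theorem 3.2, no confidence interval has a length asymptotic to that of the known-variance normal interval under both sequences. Its squared length would otherwise give a consistent variance estimator.

## 4 Multiscale variance estimator

### 4.1 A density for the variance

The construction rests on a deterministic fact. For a matrix $\Gamma$ indexed by $D$, write $\Gamma(f)=\sum_{i,j}\Gamma_{ij}f_if_j$.

**Proposition 4.1.** *Let $\Gamma$ be positive semi-definite, and put $\sigma^2=\sum_{i,j}\Gamma_{ij}$ and $s=\max_i\sum_j|\Gamma_{ij}|$. There are weights $0\le\nu_i\le18s$ with $\sum_i\nu_i\le36\sigma^2$ such that, for all $f$,*

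$$\Gamma(f)\le\sum_i\nu_if_i^2+\mathcal E(f),\qquad\text{where }\ \mathcal E(f)=4\sum_{i,j}|\Gamma_{ij}|(f_i-f_j)^2. \tag{4.1}$$

Suppose that $\Gamma$ is the covariance matrix of $(Z_i)$ and that $f$ is a smooth bump of width $\ell$. Then $\operatorname{Var}Z(f)$ is at most the $\nu$-mass under the bump plus a term of order $\ell^{d-2}$. The second term is the source of the dependence on the dimension.

### 4.2 Real-valued statistics

Let $q=1$ and $\sigma^2=\operatorname{Var}T$. Throughout, $\ell$ is a power of two. For $x\in\ell\mathbb Z^d$ and $u\in\mathbb R^d$, put

$$\psi_{\ell,x}(u)=\prod_{k=1}^d\Big(1-\frac{|u_k-x_k|}{\ell}\Big)_+,\qquad \chi_{\ell,x}(u)=\min\Big\{1,\Big(5-\frac{|u-x|}{\ell}\Big)_+\Big\}.$$

Define

$$w_\ell(u,v)=\sum_{x\in\ell\mathbb Z^d}\psi_{\ell,x}(u)\chi_{\ell,x}(v),\qquad V_\ell=\sum_{i,j\in D}w_\ell(i,j)Z_iZ_j .$$

The functions $\psi_{\ell,x}$ sum to one. Hence $0\le w_\ell\le1$, and

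$$w_\ell(u,v)=1\ \text{ if }|u-v|\le3\ell,\qquad w_\ell(u,v)=0\ \text{ if }|u-v|\ge6\ell. \tag{4.2}$$

Thus $V_\ell$ is a flat-top kernel estimator in the sense of Politis and Romano (1995).

Let $\phi_{\ell,x}(v)=w_{2\ell}(x,v)-\chi_{\ell,x}(v)$. By (4.2), this function takes values in $[0,1]$ and vanishes unless $4\ell<|v-x|<12\ell$. The map $u\mapsto w_{2\ell}(u,v)$ is multilinear on each cell of the grid $\ell\mathbb Z^d$, so it equals its interpolant on that grid. Therefore

$$w_{2\ell}(u,v)-w_\ell(u,v)=\sum_{x\in\ell\mathbb Z^d}\psi_{\ell,x}(u)\phi_{\ell,x}(v). \tag{4.3}$$

Choose $\gamma\in(0,1)$ with $\gamma\ge1-2/d$. Let $\ell_0$ and $L$ be the smallest powers of two that are at least $N^{\gamma/d}$ and $N^{1/d}$, respectively. Write $[y]_\tau=\max\{-\tau,\min(y,\tau)\}$. The estimator is

$$\hat\sigma^2=V_{\ell_0}+\sum_{\ell_0\le\ell<L}\ \sum_{x\in\ell\mathbb Z^d}\big[Z(\psi_{\ell,x})\big]_{\tau_\ell}\,Z(\phi_{\ell,x}),\qquad \tau_\ell=(N\ell^d)^{\gamma/4}. \tag{4.4}$$

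Without clipping, (4.4) would telescope to $V_L$. Where local sums are small, the estimator therefore acts like one with a large bandwidth and preserves cancellation. Where they are large, the added terms are suppressed and it acts like one with a small bandwidth.

**Theorem 4.2.** *Let $q=1$ and assume ($\mathcal A1$)–($\mathcal A2$). For every finite $D\subset\mathbb Z^d$,*

$$\mathbb E(\hat\sigma^2-\sigma^2)^2\le CN^\gamma(\sigma^2+N^\gamma)+2|\kappa_4(T)|.$$

*Moreover, $|\kappa_4(T)|\le CN$ and $\kappa_4(T)=o\big((\sigma^2+N^\gamma)^2\big)$. In particular, $\hat\sigma^2/\sigma^2\to1$ in mean square if $\sigma^2/N^\gamma\to\infty$.*

**Remark 4.3.** When $\sigma^2$ is of order $N$, the relative root mean square error is $O(N^{-(1-\gamma)/2})$. In the plane, this exponent can be taken arbitrarily close to the parametric value $1/2$.

**Remark 4.4.** The splitting (4.3) resembles the one in the fast multipole method of Greengard and Rokhlin (1987). Clipping is the complement of soft thresholding, and the idea of using it to imitate an ideal choice of terms is due to Donoho and Johnstone (1994). Cai and Low (2005) showed in a Gaussian sequence model that non-quadratic estimators of a quadratic functional can outperform all quadratic ones.

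### 4.3 The estimator in Theorem 3.1

For $d\ge4$, let $\bar w$ be the average of the kernels $w_\ell$ with $N^{\epsilon/2}\le\ell^d\le N^\epsilon$. We take $\hat\Sigma$ to be the symmetric part of $\sum_{i,j}\bar w(i,j)Z_iZ_j^\top$.

For $d\le3$ we use (4.4), with $\gamma=\epsilon$ if $d\le2$ and $\gamma=1/3$ if $d=3$. Applying it entry by entry is not enough, because errors in the large eigenvalues could swamp the small ones. We therefore choose the basis iteratively.

For a unit vector $a\in\mathbb R^q$, let $\hat v(a)$ be (4.4) computed from $(a^\top Z_i)$, and set $\hat v(ta)=t^2\hat v(a)$ for $t>0$. Let $\mathbf e_1,\dots,\mathbf e_q$ be the standard basis. For a positive definite matrix $M$, let $\Pi(M)$ be the unique symmetric matrix such that

$$a^\top\Pi(M)a=\hat v(a)\quad\text{for }a=M^{-1/2}(\mathbf e_k+\mathbf e_l),\quad 1\le k\le l\le q. \tag{4.5}$$

On positive definite matrices we use the metric $\varrho(M,M')=\inf\{s\ge0:e^{-s}M\le M'\le e^sM\}$. Fix a maximal $1$-separated set $\mathcal N$ for this metric. *Rounding* a matrix means replacing it by a nearest point of $\mathcal N$, which lies within distance one.

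Put $t_k=2^{-k}N^2$. Let $M_0$ be the rounding of $t_0I_q$, and let $M_{k+1}$ be the rounding of $\Pi(M_k)+t_{k+1}I_q$. At the first $k$ with $t_k\le1$, set $\hat\Sigma=\Pi(M_k)$.

In every dimension, we set $\hat\Sigma=I_q$ if a step is undefined or the output is not positive definite.

## 5 Application to estimating functions

Let $e_n(\theta)$ be an estimating function whose cell contributions satisfy the assumptions of Theorem 3.1 at the true value $\theta_0$. Let $\hat\Sigma(\theta)$ be computed from the contributions at $\theta$. By Theorem 3.1, the region

$$\big\{\theta:\ e_n(\theta)^\top\hat\Sigma(\theta)^{-1}e_n(\theta)\le\chi^2_{1-\alpha}(q)\big\}$$

has asymptotic coverage $1-\alpha$. For real-valued statistics, the means may also be estimated.

**Proposition 5.1.** *Let $q=1$, assume ($\mathcal A1$)–($\mathcal A2$), and let $\sigma^2/N^\gamma\to\infty$. Let $\tilde Z_i$ be random variables with $\max_i|\tilde Z_i-Z_i|=O_{\mathrm P}(\sigma/N)$, and let $\tilde\sigma^2$ be (4.4) computed from them. Then $\tilde\sigma^2/\sigma^2\to1$ in probability.*

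For weighted counts, the remaining condition on the variance is automatic. Lower bounds of surface order are known for stationary processes and random measures; see Beck (1987), Nazarov and Sodin (2012) and Krishnapur and Yogeshwaran (2024). We need a version that allows inhomogeneity and is uniform over windows.

($\mathcal B$) The intensity $\rho$ of $\mathbf X$ is bounded away from $0$ and $\infty$. The pair correlation function has the form $g(u-v)$, with $\int|g-1|<\infty$.

**Proposition 5.2.** *Assume ($\mathcal B$), and let $h$ be a measurable real function with $|h|$ bounded away from $0$ and $\infty$. There is $c>0$ such that, for every bounded Borel set $W$ with $|W|\ge1$,*

$$\operatorname{Var}\sum_{u\in\mathbf X\cap W}h(u)\ge c|W|^{1-1/d}.$$

**Corollary 5.3.** *Let $d\ge2$. Assume ($\mathcal B$) and (2.1), and suppose that the cell counts have uniformly bounded moments of each order. Let $\rho=\theta\rho_0$ with $\rho_0$ known. Let $W_n$ be bounded Borel sets with $|W_n|\to\infty$ and $N=O(|W_n|)$. Put*

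$$\hat\theta=\frac{|\mathbf X\cap W_n|}{\int_{W_n}\rho_0},\qquad \tilde Z_i=|\mathbf X\cap W_n\cap\Lambda_i|-\hat\theta\int_{W_n\cap\Lambda_i}\rho_0 .$$

*Compute $\tilde\sigma^2$ from (4.4) with $1-2/d<\gamma<1-1/d$, replacing a negative value by zero. Then the interval*

$$\hat\theta\pm z_{1-\alpha/2}\,\tilde\sigma\Big/\int_{W_n}\rho_0,$$

*where $z_{1-\alpha/2}$ is the standard normal quantile, has asymptotic coverage $1-\alpha$. The ratio of its length to that of the known-variance interval tends to one in probability.*

**Remark 5.4.** The same interval is valid for Poisson processes, Matérn cluster processes and the Ginibre process, although its length is of smaller order in the last case. For determinantal processes with rapidly decaying kernels, (2.1) follows from Poinas et al. (2019).

## 6 Discussion

Under rapid mixing and moments of all orders, polynomial growth of the variance gives asymptotic normality in every dimension. It guarantees that the variance can be estimated only on the line and in the plane. From dimension three on, estimation has its own threshold.

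Our moment and mixing assumptions are stronger than those of Biscio and Waagepetersen (2018). The proofs use them in full through Lemma F.1, and we have not determined the thresholds for a fixed polynomial mixing rate or finitely many moments. The processes in Theorem 3.2 change with the window. That theorem therefore rules out uniform consistency, and does not exclude better results for one fixed stationary process. For $d\ge5$ we have identified only the exponent. Finally, the constants in (4.4) were chosen to simplify the proofs, and we have not studied the estimator in small samples.

## Appendix

Two lemmas used throughout are collected in Section F. For a kernel $K$ on $D\times D$ and positive semi-definite matrices $\mathcal P,\mathcal Q$, we write

$$K[Z]=\sum_{i,j}K_{ij}Z_iZ_j,\qquad \|K\|^2_{\mathcal P\otimes\mathcal Q}=\sum_{i,j,k,l}K_{ij}K_{kl}\mathcal P_{ik}\mathcal Q_{jl},\qquad \|K\|_{\mathcal P}=\|K\|_{\mathcal P\otimes\mathcal P}.$$

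The seminorm $\|K\|_{\mathcal P\otimes\mathcal Q}$ is increasing in $\mathcal P$ and in $\mathcal Q$. We identify $\nu$ with a diagonal matrix and $\mathcal E$ with its matrix, so that (4.1) reads $\Gamma\le\nu+\mathcal E$.

## A Proof of Proposition 4.1

The proof combines a discrete form of the IMS localisation formula (Cycon et al., 1987) with the separation argument behind the domination theorem of Pietsch (1967). Put $\mathcal E_0=\mathcal E/4$ and $\Psi(f)=\Gamma(f)-\mathcal E_0(f)$. We claim that every finite family $f^1,\dots,f^m$ satisfies

$$\sum_k\Psi(f^k)\le2\sigma^2\max_i\sum_k(f_i^k)^2. \tag{A.1}$$

By homogeneity, we may assume that the vectors $F_i=(f_i^1,\dots,f_i^m)$ satisfy $\max_i\|F_i\|=1$. Let $G_i=\big(F_i,(2-\|F_i\|^2)^{1/2}\big)$. The last coordinate is a $1$-Lipschitz function of $F_i$ on the unit ball, so $\|G_i-G_j\|^2\le2\|F_i-F_j\|^2$. Also $G_i^\top G_j=2-\|G_i-G_j\|^2/2$. Since $\Gamma$ is positive semi-definite,

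$$\sum_k\Gamma(f^k)\le\sum_{i,j}\Gamma_{ij}G_i^\top G_j=2\sigma^2-\frac12\sum_{i,j}\Gamma_{ij}\|G_i-G_j\|^2\le2\sigma^2+\sum_k\mathcal E_0(f^k).$$

This proves (A.1).

As the family varies, the vectors

$$\Big(\sum_k\Psi(f^k)-2\sigma^2\sum_k(f_i^k)^2\Big)_{i\in D}$$

form a convex cone in $\mathbb R^D$. By (A.1), this cone does not meet the open positive orthant. Separation gives a probability vector $\pi$ whose inner product with every vector of the cone is at most zero. With $\nu^0=2\sigma^2\pi$, we obtain $\Gamma\le\nu^0+\mathcal E_0$.

It remains to make the weights bounded. Let $f'$ be the restriction of $f$ to $\{i:\nu^0_i>s\}$, and let $f''=f-f'$. We have $\Gamma(f')\le s\|f'\|^2$ and $\mathcal E_0(f')\le4s\|f'\|^2$. Hence

$$\Gamma(f)\le2s\|f'\|^2+2\sum_i\nu_i^0(f_i'')^2+2\mathcal E_0(f'')\le18s\|f'\|^2+2\sum_i\nu_i^0(f_i'')^2+4\mathcal E_0(f).$$

So (4.1) holds with $\nu_i=18\min(\nu_i^0,s)$. □

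## B Proof of Theorem 4.2

In the first two steps, $\Gamma$ is any positive semi-definite matrix with

$$\max_i\sum_j(1+|i-j|)^2|\Gamma_{ij}|\le C, \tag{B.1}$$

and $\sigma^2$, $\nu$ and $\mathcal E$ are as in Proposition 4.1. By Lemma F.1, the covariance matrix of $(Z_i)$ satisfies (B.1).

**Bounds at one scale.** Fix $\ell$ and drop it from the subscripts. For $x\in\ell\mathbb Z^d$, let

$$D_x=\{i\in D:|i-x|\le12\ell\},\qquad m_x=\sum_{i\in D_x}\nu_i,\qquad e_x=|D_x|/\ell^2 .$$

Each site belongs to at most $25^d$ of the sets $D_x$. Thus

$$\sum_xm_x\le C\sigma^2,\qquad m_x\le C\ell^d,\qquad \sum_xe_x\le CN\ell^{-2},\qquad e_x\le C\ell^{d-2}. \tag{B.2}$$

Let $f$ be one of $\psi_x,\chi_x,\phi_x$. It takes values in $[0,1]$, vanishes on $D\setminus D_x$, and has Lipschitz constant at most $2d/\ell$. By (B.1) and (4.1),

$$\sum_i\nu_if_i^2\le m_x,\qquad \mathcal E(f)\le Ce_x,\qquad \Gamma(f)\le m_x+Ce_x. \tag{B.3}$$

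Let $U_{ij}=\sum_{x\in G}\psi_x(i)\beta_x(j)$, where $G\subset\ell\mathbb Z^d$ and $\beta$ is $\chi$ or $\phi$. Each of the forms $\nu$ and $\mathcal E$ is a sum of squares of linear functionals that involve at most two sites. Such a functional is non-zero on at most $2^{d+1}$ of the $\psi_x$. The Cauchy–Schwarz inequality therefore gives

$$\|U\|^2_{\mathcal P\otimes\mathcal Q}\le2^{d+1}\sum_{x\in G}\mathcal P(\psi_x)\mathcal Q(\beta_x),\qquad\mathcal P,\mathcal Q\in\{\nu,\mathcal E\}. \tag{B.4}$$

Define $\|K\|_*^2=\|K\|^2_{\nu\otimes\mathcal E}+\|K\|^2_{\mathcal E\otimes\nu}+\|K\|^2_{\mathcal E}$. Then

$$\|K\|_\Gamma^2\le\|K\|_\nu^2+\|K\|_*^2,\qquad \|U\|_*^2\le C\sum_{x\in G}e_x(m_x+e_x). \tag{B.5}$$

**A kernel adapted to $\Gamma$.** For $\ell<L$ we have $\ell^d<N$. Since $d-2\le d\gamma$,

$$\ell^{d-2}\le\ell^{d\gamma}=\tau_\ell^2(\ell^d/N)^{\gamma/2}\le\tau_\ell^2,\qquad N^{\gamma/2}\le\tau_\ell^2\le N^\gamma,\qquad\sum_{\ell<L}\tau_\ell\le CN^{\gamma/2}. \tag{B.6}$$

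Let $G_\ell=\{x\in\ell\mathbb Z^d:m_x>\tau_\ell^2\}$. With sums over $\ell_0\le\ell<L$, define

$$K^\Gamma=w_{\ell_0}+\sum_\ell\sum_{x\notin G_\ell}\psi_{\ell,x}\otimes\phi_{\ell,x}=w_L-\sum_\ell\sum_{x\in G_\ell}\psi_{\ell,x}\otimes\phi_{\ell,x}.$$

The two expressions agree by (4.3). They show that $0\le K^\Gamma\le1$ and that $K^\Gamma_{ij}=1$ for $|i-j|\le\ell_0$. From the first expression,

$$\|K^\Gamma\|_\nu^2\le\sum_{i,j}\nu_i\nu_jK^\Gamma_{ij}\le C\ell_0^d\sigma^2+\sum_\ell\sum_{x\notin G_\ell}m_x^2\le CN^\gamma\sigma^2+C\sigma^2\sum_\ell\tau_\ell^2\le CN^\gamma\sigma^2.$$

For $\|K^\Gamma\|_*$ we use the second expression. At scale $L$ we have $\sum_xe_x\le CN^{1-2/d}\le CN^\gamma$. So (B.5) gives $\|w_L\|_*^2\le CN^\gamma(\sigma^2+N^\gamma)$. For $x\in G_\ell$ we have $e_x\le C\tau_\ell^2\le Cm_x$. By (B.5), the sum at scale $\ell$ then has $*$-seminorm at most $C\tau_\ell\sigma$. Summing over $\ell$ yields

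$$\|K^\Gamma\|_\Gamma^2\le CN^\gamma(\sigma^2+N^\gamma). \tag{B.7}$$

**Clipping imitates this kernel.** Now let $\Gamma$ be the covariance matrix of $(Z_i)$. At scale $\ell$, write $A_x=Z(\psi_x)$, $B_x=Z(\phi_x)$ and $\tau=\tau_\ell$. Then

$$\hat\sigma^2-K^\Gamma[Z]=\sum_\ell Y_\ell,\qquad Y_\ell=\sum_x\zeta_xB_x,\qquad \zeta_x=[A_x]_\tau-A_x\mathbf 1(x\notin G_\ell).$$

At most $CN$ values of $x$ contribute to $Y_\ell$, and $|\zeta_x|\le|A_x|$.

Suppose that $|x-x'|>25\ell$ and $\phi_x(j)\ne0$. The variable $\zeta_x\zeta_{x'}B_{x'}$ depends only on sites at distance at least $\ell$ from $j$, and its $L^4$ norm is at most $CN^3$. Since $\mathbb EZ_j=0$, inequality (F.1) gives

$$|\mathbb E(Z_j\zeta_x\zeta_{x'}B_{x'})|\le CN^3\alpha_1(\ell)^{1/2}.$$

The pairs with $|x-x'|>25\ell$ therefore contribute at most $CN^6\alpha_1(\ell)^{1/2}$ to $\mathbb EY_\ell^2$. This is bounded, because $\ell\ge N^{\gamma/d}$. Each $x$ has a bounded number of other partners $x'$, so

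$$\mathbb EY_\ell^2\le C+C\sum_x\mathbb E(\zeta_x^2B_x^2). \tag{B.8}$$

For $x\in G_\ell$ we have $|\zeta_x|\le\tau$ and $\mathbb EB_x^2\le Cm_x$. These terms sum to at most $C\tau^2\sigma^2$.

For $x\notin G_\ell$, fix an integer $k\ge4/\gamma$. Since $\zeta_x=0$ when $|A_x|\le\tau$, we have $\zeta_x^2\le\tau^2(A_x/\tau)^{2k}$. Hölder's inequality, (B.3) and Lemma F.1(b) with $\eta=\gamma/4$ give

$$\mathbb E(\zeta_x^2B_x^2)\le C\tau^2\,\tau^{-2k}\big(m_x^{k+1}+e_x^{k+1}+N^{\gamma(k+1)/4}\big).$$

By (B.2) and (B.6), the three parts satisfy

$$\sum_{x\notin G_\ell}\tau^{-2k}m_x^{k+1}\le\sum_xm_x\le C\sigma^2,$$

$$\sum_x\tau^{-2k}e_x^{k+1}\le C(\ell^d/N)^{k\gamma/2}N\ell^{-2}\le C\ell^{d-2}\le CN^\gamma,$$

$$CN\tau^{-2k}N^{\gamma(k+1)/4}\le CN^{1+\gamma/4-k\gamma/4}\le CN^\gamma .$$

Thus (B.8) yields $\|Y_\ell\|_2\le C\tau_\ell(\sigma^2+N^\gamma)^{1/2}$. Summing over $\ell$,

$$\|\hat\sigma^2-K^\Gamma[Z]\|_2^2\le CN^\gamma(\sigma^2+N^\gamma). \tag{B.9}$$

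The mean square bound follows from (B.7), (B.9) and Lemma F.2. The assertions on $\kappa_4(T)$ are part of Lemma F.1. □

## C Proof of Theorem 3.1

For a unit vector $a$, the field $Z^a=(a^\top Z_i)$ satisfies ($\mathcal A1$)–($\mathcal A2$). Its sum has variance at least $\lambda=\lambda_{\min}(\Sigma)$, which exceeds a fixed positive power of $N$. By Lemma F.1(b), all cumulants of order at least three of $a^\top T/(a^\top\Sigma a)^{1/2}$ tend to zero, uniformly in $a$. The Cramér–Wold device then shows that $\Sigma^{-1/2}T$ is asymptotically standard normal. So it remains to prove the first assertion.

### The case $d\ge4$

First let $q=1$. By (B.2)–(B.4),

$$\|w_\ell\|_\nu^2+\|w_\ell\|_{\nu\otimes\mathcal E}^2+\|w_\ell\|_{\mathcal E\otimes\nu}^2\le C\ell^d\sigma^2,\qquad\|w_\ell\|_{\mathcal E}^2\le CN\ell^{d-4}. \tag{C.1}$$

For $d\ge5$, averaging gives $\|\bar w\|_\Gamma^2\le C(N^\epsilon\sigma^2+N^{1+\epsilon})$.

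For $d=4$ we use the near orthogonality of the scales. Let $J\asymp\log N$ be their number and $\ell_1$ the smallest of them. We have

$$\|K\|_{\mathcal E}^2=16\sum_{i,k,j,l}|\Gamma_{ik}||\Gamma_{jl}|(K_{ij}-K_{kj}-K_{il}+K_{kl})^2 .$$

For $K=\bar w$, the terms with $|i-k|>\ell_1$ or $|j-l|>\ell_1$ have a bounded sum, by Lemma F.1(a). In any other term, (4.2) shows that the double difference of $w_\ell$ vanishes unless $\ell<|i-j|<8\ell$. This leaves at most three scales. Hence

$$\|\bar w\|_{\mathcal E}^2\le C+3J^{-2}\sum_\ell\|w_\ell\|_{\mathcal E}^2\le CN/\log N,$$

and so $\|\bar w\|_\Gamma^2\le C(N^\epsilon\sigma^2+N/\log N)$.

In both cases, Lemmas F.1(b) and F.2 give $\bar w[Z]/\sigma^2\to1$ in mean square. For general $q$, apply this result to $Z^a$ with $a$ proportional to $\Sigma^{-1/2}(\mathbf e_k+\mathbf e_l)$, and polarise.

### The case $d\le3$

Here $r_d(N)=N^\gamma$. We take $n$ so large that $\lambda\ge N^\gamma$ and $\Sigma\le N^2I_q$. Put

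$$S_t=\Sigma+tI_q,\qquad |H|_t=\|S_t^{-1/2}HS_t^{-1/2}\|.$$

For symmetric $H$, the norm $|H|_t$ decreases in $t$. Let $t_*$ be the smallest $t_k$ that is at least $\lambda$. Then $S_{t_*}\le3\Sigma$. Define

$$\Delta=\max\big\{|\Pi(M)-\Sigma|_t:\ t=t_k\ge t_*,\ M\in\mathcal N,\ \varrho(M,S_t)\le4\big\}.$$

**Reduction to $\Delta$.** Suppose that $\Delta\le1/12$. We show by induction that $\varrho(M_k,S_{t_k})\le2$ at every step. This holds for $k=0$, since $t_0I_q\le S_{t_0}\le2t_0I_q$.

Assume that it holds for $k$. Then $|\Pi(M_k)-\Sigma|_{t_k}\le3\Delta$. This is immediate if $t_k\ge t_*$, and otherwise it follows from $S_{t_k}\le S_{t_*}\le3S_{t_k}$. Since $S_{t_k}\le2S_{t_{k+1}}$, we get

$$\tfrac12S_{t_{k+1}}\le\Pi(M_k)+t_{k+1}I_q\le\tfrac32S_{t_{k+1}}.$$

After rounding, $\varrho(M_{k+1},S_{t_{k+1}})\le1+\log2\le2$, which completes the induction.

At the last step $t_k\le t_*$, and hence $|\hat\Sigma-\Sigma|_0\le3\Delta$. It therefore suffices to prove that $\mathbb E\Delta\to0$.

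**Kernels common to all directions.** Let $\Gamma_a$ be the covariance matrix of $(a^\top Z_i)$. For $t=t_k\ge t_*$, put $a_l=S_t^{-1/2}\mathbf e_l$ and $\bar\Gamma_t=t\sum_{l=1}^q\Gamma_{a_l}$. Since $t\|a_l\|^2\le1$, this matrix satisfies (B.1). The sum of its entries is at most $qt$. Expanding $a$ in the basis $(a_l)$ and using the Cauchy–Schwarz inequality gives

$$\Gamma_a\le t^{-1}(a^\top S_ta)\,\bar\Gamma_t .$$

Let $K_t=K^{\bar\Gamma_t}$ and $\delta_t=(N^\gamma/t)^{1/2}$. By (B.7),

$$\|K_t\|_{\Gamma_a}\le C\delta_t\,a^\top S_ta. \tag{C.2}$$

Let $H_t$ be the symmetric part of $\sum_{i,j}K_t(i,j)Z_iZ_j^\top$, and let $a$ be a unit vector. The kernels $K^{\Gamma_a}-K_t$ and $K_t-K_{t/2}$ vanish for $|i-j|\le\ell_0$, so Lemma F.2 applies to them with $c=0$. Also

$$1\le\{N^\gamma(a^\top\Sigma a+N^\gamma)\}^{1/2}\le\delta_t\,a^\top S_ta .$$

Thus (B.7), (B.9) and (C.2) give

$$\|\hat v(a)-a^\top H_ta\|_2\le C\delta_t\,a^\top S_ta,$$

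and, for $t>t_*$,

$$\|a^\top(H_t-H_{t/2})a\|_2\le C\delta_t\,a^\top S_ta .$$

Lemma F.2 with $c=1$ and Lemma F.1(b) give, uniformly in $a$,

$$\|a^\top(H_{t_*}-\Sigma)a\|_2=o(a^\top S_{t_*}a).$$

By homogeneity, these three bounds hold for all $a\ne0$.

**Conclusion.** If $\varrho(M,S_t)\le4$, the vectors $a$ in (4.5) satisfy $a^\top S_ta\le C$. Moreover, every symmetric $H$ satisfies $|H|_t\le C\max_a|a^\top Ha|$, with the maximum over those vectors. Hence

$$\mathbb E|\Pi(M)-H_t|_t\le C\delta_t,\qquad\mathbb E|H_t-H_{t/2}|_t\le C\delta_t,\qquad\mathbb E|H_{t_*}-\Sigma|_{t_*}\to0 .$$

The maps $M\mapsto AMA^\top$, with $A$ invertible, act transitively and isometrically for $\varrho$, and closed balls are compact. A ball of radius four therefore contains at most $C$ points of $\mathcal N$. Finally, with $s$ running over the values $t_k$,

$$|\Pi(M)-\Sigma|_t\le|\Pi(M)-H_t|_t+\sum_{t_*<s\le t}|H_s-H_{s/2}|_s+|H_{t_*}-\Sigma|_{t_*}.$$

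It follows that

$$\mathbb E\Delta\le C\sum_{t_k\ge t_*}\delta_{t_k}+o(1)\le C(N^\gamma/\lambda)^{1/2}+o(1)\to0.\qquad\square$$

## D Proofs of Theorems 3.2 and 3.3

Let $D=\{1,\dots,n\}^d$. Every real field $(Z_i)_{i\in D}$ arises from a point process as follows. Put one point in each cell, displaced from $i$ by $\Phi(Z_i)-1/2$ along the first axis, where $\Phi$ is the standard normal distribution function. Define $h(u)=\Phi^{-1}(u_1-i_1+1/2)$ in the interior of $\Lambda_i$, and $h=0$ on cell boundaries. The contribution of cell $i$ to $\sum_uh(u)$ is then $Z_i$, and the pattern and the field determine each other. So it is enough to consider fields.

Let $\mathcal L_n$ be the Laplacian of the nearest-neighbour graph on $D$. It annihilates constants, and its eigenvalues are

$$\mu_k=\sum_{r=1}^d4\sin^2\frac{\pi k_r}{2n}\ge\frac{4\|k\|^2}{n^2},\qquad k\in\{0,\dots,n-1\}^d. \tag{D.1}$$

A centred Gaussian field with bounded variances and zero covariance at distances greater than one satisfies ($\mathcal A1$)–($\mathcal A2$) with fixed constants.

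### Proof of Theorem 3.2

Let $d\ge3$ and $s=v_n/N$. For $\theta=1,2$, let $\mathrm P_\theta$ be the centred Gaussian law with covariance $\mathcal L_n+\theta sI$. Under $\mathrm P_\theta$ we have $\operatorname{Var}T=\theta v_n$. With $y_k=s/(\mu_k+s)$, the Kullback–Leibler divergence is

$$\mathrm{KL}(\mathrm P_2\,\|\,\mathrm P_1)=\frac12\sum_k\{y_k-\log(1+y_k)\}\le\frac14\sum_ky_k^2\le\frac14+Cv_n^2\,n^{4-2d}\sum_{k\ne0}\|k\|^{-4}.$$

The last sum is $O(1)$ for $d=3$, $O(\log n)$ for $d=4$, and $O(n^{d-4})$ for $d\ge5$. The same change at dimension four is familiar from infill asymptotics for Matérn fields (Zhang, 2004; Anderes, 2010).

Under the stated conditions on $v_n$, the divergence is therefore bounded. If $\hat v_n$ were consistent under both laws, the event $\{\hat v_n>3v_n/2\}$ would have probability tending to one under $\mathrm P_2$ and to zero under $\mathrm P_1$. This would force the divergence to infinity.

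For $d\le2$, let the $Z_i$ be independent. Let each take the values $\pm v_n^{1/2}$ with probability $\theta/(2N)$ apiece, and be zero otherwise. Then $\operatorname{Var}T=\theta v_n$. For each $k$, the moment $\mathbb E|Z_i|^k=\theta v_n^{k/2}/N$ is bounded in $n$, because $v_n=N^{o(1)}$. The field vanishes identically with probability tending to $e^{-\theta}$. On that event, an estimator cannot be close to both $v_n$ and $2v_n$. □

### Proof of Theorem 3.3

For (a), use $V_\ell$ with $\ell\asymp N^{1/(d+4)}$. By (C.1), $\|w_\ell\|_\Gamma^2\le C(\ell^d\sigma^2+\ell^{2d})=o(\sigma^4)$. Lemmas F.1(b) and F.2 finish the proof.

For (b), suppose that such weights $K$ exist. We may take them symmetric. Choose an integer $m\asymp N^{1/(d+4)}$ with $v:=m^d\ge v_n$. Choose a family of disjoint cubes $B\subset D$ of side $m$, whose number is of order $N/v$. Let $\mathcal L$ be the direct sum of their graph Laplacians $\mathcal L_B$, extended by zero. Let $I_B$ be the diagonal indicator matrix of $B$, and let $K_B$ be the restriction of $K$ to $B\times B$.

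The Gaussian fields with covariances $I_B$ and $\mathcal L+I_B$ both have $\sigma^2=v$. For polynomials of degree two in Gaussian variables, convergence to zero in probability implies convergence in $L^2$, by hypercontractivity and the Paley–Zygmund inequality. Under covariance $\Gamma$, the variable $K[Z]$ has mean $\operatorname{tr}(K\Gamma)$ and variance $2\|K\|_\Gamma^2$. Hence, uniformly in $B$,

$$\operatorname{tr}K_B\sim v,\qquad\operatorname{tr}K_B^2=o(v^2),\qquad\sum_{B'}\|K_{B'}\|^2_{\mathcal L_{B'}}\le\|K\|_{\mathcal L}^2=o(v^2).$$

Some cube $B$ therefore satisfies $\|K_B\|_{\mathcal L_B}^2=o(v^3/N)=o(v^2m^{-4})$.

Let $b_k$ be the diagonal entries of $K_B$ in an orthonormal eigenbasis of $\mathcal L_B$. By (D.1), with $m$ in place of $n$, we get $\sum_kb_k^2(1+\|k\|^4)=o(v^2)$. For $d\le3$, the sum $\sum_k(1+\|k\|^4)^{-1}$ is bounded. The Cauchy–Schwarz inequality now gives $\operatorname{tr}K_B=\sum_kb_k=o(v)$, a contradiction. □

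## E Proofs for Section 5

### Proof of Proposition 5.1

Fix $R$ and work on the event $\max_i|\tilde Z_i-Z_i|\le R\sigma/N$. In this proof, constants may depend on $R$. We use the notation of Section B and put $p_x=|D_x|/N$. Then $\sum_xp_x\le C$ and $p_x\le C\ell^d/N$. Each of $Z(\psi_x)$, $Z(\chi_x)$ and $Z(\phi_x)$ changes by at most $R\sigma p_x$ when $Z$ is replaced by $\tilde Z$.

The change in $V_{\ell_0}$ is at most

$$\sum_x\big\{R\sigma p_x(|Z(\psi_x)|+|Z(\chi_x)|)+R^2\sigma^2p_x^2\big\}.$$

At this scale $\sum_xp_x^2\le CN^{\gamma-1}$ and $e_x\le CN^\gamma$. By (B.2) and (B.3), the displayed sum has expectation at most

$$C\big(\sigma^2N^{(\gamma-1)/2}+\sigma N^{\gamma/2}\big)=o(\sigma^2).$$

The change in the clipped sum at scale $\ell$ is at most

$$\sum_x\big\{\tau_\ell R\sigma p_x+\min(2\tau_\ell,R\sigma p_x)|B_x|\big\}.$$

We have $\mathbb E|B_x|\le m_x^{1/2}+C\tau_\ell$. So the expectation of this sum is at most

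$$C\tau_\ell\sigma+C\sum_x(\tau_\ell\sigma p_xm_x)^{1/2}\le C\big(\tau_\ell\sigma+\tau_\ell^{1/2}\sigma^{3/2}\big).$$

Summing over $\ell$ gives at most $C(N^{\gamma/2}\sigma+N^{\gamma/4}\sigma^{3/2})=o(\sigma^2)$.

By Markov's inequality, and then letting $R\to\infty$, we obtain $\tilde\sigma^2-\hat\sigma^2=o_{\mathrm P}(\sigma^2)$. Theorem 4.2 completes the proof. □

### Proof of Proposition 5.2

Here constants depend on $\rho$, $g$ and $h$, but not on $W$. Write $\mathbf X(f)=\sum_{u\in\mathbf X}f(u)$ and take $f=h\mathbf 1_W$. For a bounded function $b$ with bounded support, Campbell's formula gives

$$\operatorname{Cov}\{\mathbf X(f),\mathbf X(b)\}=\int b\,(f+F)\,\rho,\qquad F=(g-1)*(\rho f).$$

By Young's inequality, $\operatorname{Var}\mathbf X(b)\le C\int b^2$. Translation is continuous in $L^1$, so the oscillation of $F$ on any cube of side $\delta$ is at most some $\omega(\delta)$. Here $\omega$ does not depend on $W$, and $\omega(\delta)\to0$ as $\delta\to0$.

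Consider finitely many disjoint cubes $Q$ of side $\delta$, each satisfying $|Q\cap W|\le|Q|/2$. Put $a=\sum_Q|Q\cap W|$. Let $f_Q$ be the $\rho$-weighted mean of $f$ on $Q$, and let $b=\sum_Q(f-f_Q)\mathbf 1_Q$. Then $\int|b|\le Ca$ and $\int b^2\le Ca$. Since $|Q\setminus W|\ge|Q\cap W|$,

$$\int_Qbf\rho=\int_Qb^2\rho\ge(\inf\rho)\int_{Q\cap W}\{(h-f_Q)^2+f_Q^2\}\ge\tfrac12(\inf\rho)(\inf h^2)\,|Q\cap W|.$$

Also $|\int bF\rho|\le C\omega(\delta)a$, because $\int_Qb\rho=0$ for each $Q$. For a sufficiently small fixed $\delta$, the covariance is thus at least $c'a$ with $c'>0$. The Cauchy–Schwarz inequality gives $\operatorname{Var}\mathbf X(f)\ge c''a$ with $c''>0$.

It remains to choose the cubes. Call a cube of the grid of mesh $\delta$ *dense* if $W$ occupies more than half of it. If the other grid cubes contain at least half of $W$, use them. This gives $a\ge|W|/2$.

Otherwise there are at least $|W|/(2\delta^d)$ dense cubes. By the Loomis–Whitney inequality, they meet at least $\{|W|/(2\delta^d)\}^{1-1/d}$ columns in some coordinate direction. In each such column, slide a dense cube until $W$ occupies exactly half of it. This is possible by continuity, since $W$ is bounded. The resulting cubes are disjoint and give

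$$a\ge\tfrac12\delta^d\{|W|/(2\delta^d)\}^{1-1/d}.\qquad\square$$

### Proof of Corollary 5.3

The centred cell counts satisfy ($\mathcal A1$)–($\mathcal A2$). By Proposition 5.2 and $N=O(|W_n|)$, we have $\sigma^2\ge cN^{1-1/d}$. Hence $\sigma^2/N^\gamma\to\infty$, and $T/\sigma$ is asymptotically standard normal by Lemma F.1(b).

Since $\hat\theta-\theta=T/\int_{W_n}\rho_0$, we have $\max_i|\tilde Z_i-Z_i|=O_{\mathrm P}(\sigma/N)$. The result follows from Proposition 5.1 and Slutsky's lemma. □

## F Lemmas

In this section $q=1$ and ($\mathcal A1$)–($\mathcal A2$) hold. Since $\alpha_k$ increases with $k$, each $\alpha_k(r)$ decays faster than any power of $r$. We use two known results.

The first is Davydov's inequality (Doukhan, 1994, Section 1.2.2):

$$|\operatorname{Cov}(U,V)|\le8\,\alpha\big(\sigma(U),\sigma(V)\big)^{1/2}\|U\|_4\|V\|_4. \tag{F.1}$$

The second is Theorem 1 of Janson (1988). Suppose that $U_n$ has mean zero and variance one, and that for some $m$ we have $\kappa_j(U_n)\to0$ for every $j\ge m$. Then $U_n$ converges to the standard normal law, together with all its moments.

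**Lemma F.1.** *(a) For all $k\ge2$ and $b>0$,*

$$|\kappa(Z_{i_1},\dots,Z_{i_k})|\le C_{k,b}\big(1+\operatorname{diam}\{i_1,\dots,i_k\}\big)^{-b}.$$

*In particular, $|\kappa_k(Z(f))|\le C_kN$ whenever $|f|\le1$.*

*(b) Let $\eta>0$ and $k\ge3$. There is a sequence $\omega_N\to0$, depending only on $\eta$, $k$, $d$ and $(c_j)$, such that for all $|f|\le1$,*

$$|\kappa_k(Z(f))|\le\omega_N\{\operatorname{Var}Z(f)+N^\eta\}^{k/2},\qquad\|Z(f)\|_k\le C\{\operatorname{Var}Z(f)+N^\eta\}^{1/2}.$$

*Proof.* Sites of diameter $r>0$ can be divided into two non-empty groups at distance at least $r/k$. If the groups were independent, with the same marginal laws, the joint cumulant would vanish. By (F.1), passing to that law changes each moment in the moment–cumulant formula by at most $C\alpha_k(r/k)^{1/2}$. This proves the first bound in (a), and summation gives the second.

For (b), put $U=Z(f)/\{\operatorname{Var}Z(f)+N^\eta\}^{1/2}$. Let $\omega_N$ be the supremum of $|\kappa_k(U)|$ over all admissible fields with $|D|=N$ and all $|f|\le1$. It is finite by (a).

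Take any sequence of such variables with $N\to\infty$. Add to each an independent centred Gaussian variable so that the variance becomes one. This does not change cumulants of order at least three. By (a), the $j$th cumulant is $O(N^{1-j\eta/2})$ for $j\ge3$, and so it tends to zero for $j>2/\eta$. By Janson's theorem all moments converge to the normal ones, and hence $\kappa_k(U)\to0$. Thus $\omega_N\to0$.

The cumulants of $U$ of each order are therefore uniformly bounded, and so are its moments. □

**Lemma F.2.** *Let $\eta>0$ and $c\in\{0,1\}$. Suppose that $|K_{ij}|\le1$ for all $i,j$, and that $K_{ij}=c$ whenever $|i-j|\le N^\eta$. If $\Gamma$ is the covariance matrix of $(Z_i)$, then*

$$\mathbb E(K[Z]-c\sigma^2)^2\le2\|K\|_\Gamma^2+c|\kappa_4(T)|+C.$$

*Proof.* The bias is $\sum_{i,j}(K_{ij}-c)\Gamma_{ij}$, which is bounded by Lemma F.1(a). For the variance, we use

$$\operatorname{Cov}(Z_iZ_j,Z_kZ_l)=\Gamma_{ik}\Gamma_{jl}+\Gamma_{il}\Gamma_{jk}+\kappa(Z_i,Z_j,Z_k,Z_l).$$

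By the Cauchy–Schwarz inequality, the first two terms contribute at most $2\|K\|_\Gamma^2$. The third contributes

$$c\,\kappa_4(T)+\sum_{i,j,k,l}(K_{ij}K_{kl}-c)\,\kappa(Z_i,Z_j,Z_k,Z_l).$$

Only quadruples of diameter greater than $N^\eta$ appear in the last sum, so it is bounded by Lemma F.1(a). □
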